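\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\KK{\mathbb{K}}
\def\JJ{\mathbb{J}}
\def\sgn{{\rm sgn}}
\def\dd{{\rm d}}
\def\1{\mbox{1\hspace{-.25em}I}}

\begin{document}

\title{On Distribution Free Weights for Cram\'er-von Mises Tests for Ergodic
Diffusion Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study goodness of fit tests for an ergodic diffusion process whose trend,
under the basic hypothesis, is known or belongs to a regular parametric family.
We show that the usual Cram\'er-von Mises statistics, based on the empirical
distribution function or on the empirical density, can be made asymptotically
distribution free by the choice of the weight alone. Any law
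$\sum\lambda_k\xi_k^2$ with distinct $\lambda_k$ can be prescribed as the limit.
For the classical Cram\'er-von Mises limit, among others, the tests are
consistent and have nontrivial power in every local direction not tangent to
the hypothesis. The same holds for independent observations with estimated
parameters. The proof rests on an inverse spectral theorem for Gaussian
processes which need not be Markov.
\end{abstract}

\section{Introduction}

Suppose that we observe a trajectory of the diffusion process
$$
\dd X_t=S(X_t)\,\dd t+\sigma(X_t)\,\dd W_t,\qquad X_0,\quad 0\le t\le T,
$$
with known $\sigma(\cdot)$, and have to test the basic hypothesis
$$
{\cal H}_0\quad:\qquad S(\cdot)=S(\vartheta,\cdot),\qquad
\vartheta\in\Theta\subset\RR^d .
$$
The value $d=0$ corresponds to a simple hypothesis. Under ${\cal H}_0$ the
process is ergodic, with invariant density $f(\vartheta,x)$ and distribution
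function $F(\vartheta,x)$. We write ${\cal K}_\varepsilon$ for the class of
tests $\psi_T$ with $\Ex_\vartheta\psi_T\to\varepsilon\in(0,1)$ for every
$\vartheta\in\Theta$.

The direct analogues of the Cram\'er-von Mises statistic are
\begin{equation}
\label{cvm}
T\int_{\RR}\big[\hat F_T(x)-F(\hat\vartheta_T,x)\big]^2\dd H(x),\qquad
T\int_{\RR}\big[\hat f_T(x)-f(\hat\vartheta_T,x)\big]^2\dd H(x).
\end{equation}
Here $\hat F_T$ is the empirical distribution function, $\hat f_T$ is the
empirical density (local time estimator), $\hat\vartheta_T$ is the maximum
likelihood estimator (MLE) and the measure $\dd H$ is the {\it weight}. For the
standard weight $H=F(\hat\vartheta_T,\cdot)$ the limit laws depend on the model
even if $d=0$, and in general they depend on $\vartheta$ too. The tests are known
to be {\it asymptotically parameter free} (APF) for shift families (Negri and
Zhou \cite{NZ}) and for the shift-scale family
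\begin{equation}
\label{fam}
S(\vartheta,x)=-\beta\,\sgn(x-\alpha)|x-\alpha|^\gamma,\qquad
\vartheta=(\alpha,\beta),\quad \sigma={\rm const},
\end{equation}
studied by Kutoyants \cite{Kut13}, who asked for other models with APF tests.

A stronger property would be the existence of a weight for which \eqref{cvm} is
{\it asymptotically distribution free} (ADF), i.e., has one limit law for all
models. This problem was raised by Kutoyants in \cite{Kut10}, where explicit
weights on a half-line were proposed. He pointed out in \cite{Kut13} that the
proof used an invalid time change in a Wiener integral, and he replaced
\eqref{cvm} by a statistic which first transforms the empirical density into a
Wiener process (see also \cite{NN}). Kleptsyna and Kutoyants \cite{KK} extended
that transformation to composite hypotheses. To our knowledge the original
problem has remained open, even for a simple hypothesis.

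We solve it here, for simple and composite hypotheses and for both statistics
\eqref{cvm}. Fix any summable sequence $\lambda_1>\lambda_2>\ldots>0$ and let
$\xi_k$ be independent ${\cal N}(0,1)$ variables. For every regular family
satisfying a mild nondegeneracy condition we find a weight such that the
statistic converges in distribution to
\begin{equation}
\label{lim}
\Delta=\sum_k\lambda_k\xi_k^2\qquad\text{for all }\vartheta\in\Theta
\end{equation}
(Theorem \ref{T3}). The choice $\lambda_k=(\pi k)^{-2}$ gives
$\Delta=\int_0^1B(t)^2\dd t$ with a Brownian bridge $B$, so that the classical
Cram\'er-von Mises table applies. For this and the other usual limits the weight
can be taken with full support. The test is then consistent and detects
alternatives at distance $T^{-1/2}$ in all non-tangent directions (Theorem
\ref{T4}). The requirement that the $\lambda_k$ be distinct is necessary
(Proposition \ref{P1}).

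The result appears to be new for i.i.d.\ observations as well. There the
estimation of parameters makes the limit depend on the model and, outside
special families, on $\vartheta$ \cite{Dar}, \cite{KKW}, \cite{Dur}. The known
general ADF constructions alter the empirical process: by the martingale
transformation \cite{Kh81}, by a unitary transformation \cite{Kh16} or by
randomization \cite{LL}. Theorem \ref{T5} shows that for the Cram\'er-von Mises
statistic it suffices to alter the weight.

The limit law of \eqref{cvm} is determined by the eigenvalues of a covariance
operator in $L_2(\dd H)$, so we have to find a measure with a given spectrum. For
a Gaussian Markov process this is Krein's inverse problem for a string
\cite{KaK}; the Ornstein-Uhlenbeck kernel on the line is treated by Eckhardt and
Teschl \cite{ET}. That theory depends on a second order differential equation,
which is not available for our limit processes. Theorem \ref{T1} proves
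existence for every continuous correlation function that decays at the ends of
the interval. In place of the norming constants of a string we prescribe the
centres of mass of the eigenfunctions. They keep the weight from escaping to the
tails, and a suitable choice of them forces full support (Theorem \ref{T2}). The
approximation by finitely many atoms is borrowed from the theory of strings
(see, e.g., \cite{Eck}), and the use of topological degree in inverse eigenvalue
problems for matrices is known from Friedland \cite{Fr}.

\section{Preliminaries}

The set $\Theta$ is open, $\KK$ denotes a compact subset of it, and a dot means
the gradient in $\vartheta$. The letter $Q$ stands for a function of the form
$C(1+|x|)^p$. The function $Q$ and the positive constants $c,C$ may change from
line to line and may depend on $\KK$, but not on $\vartheta\in\KK$. We often omit
the argument $\vartheta$.

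\medskip
${\cal A}_0.$ {\it The function $\sigma$ is continuous and positive, and
$\sigma^{\pm1}\le Q$. For every $\KK$ there are $\kappa>0$ and $y_0$ such that
for $\vartheta\in\KK$ we have $|S(\vartheta,\cdot)|\le Q$ and}
$$
\sgn(y)\,S(\vartheta,y)/\sigma(y)^2\le-\kappa,\qquad |y|\ge y_0 .
$$

Under this condition the equation has a unique weak solution. It is ergodic, with
$$
f(y)=\frac{m(y)}{\sigma(y)^2},\qquad m(y)={\rm const}\cdot
\exp\Big\{2\int_0^y\frac{S(\vartheta,z)}{\sigma(z)^2}\,\dd z\Big\}.
$$
We assume that $X_0$ has density $f$. The process is then stationary and, being
one-dimensional, reversible. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$
refer to $L_2=L_2(\RR,\dd y)$ and put $h=(h_1,\ldots,h_d)=\dot S\sqrt f/\sigma$.
The Gram matrix of $h$ is the Fisher information ${\rm I}(\vartheta)$.

\medskip
${\cal R}.$ {\it The function $S(\vartheta,y)$ is continuously differentiable in
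$\vartheta$, $|\dot S|\le Q$ on every $\KK$, and ${\rm I}(\vartheta)$ is
nondegenerate. The estimator $\hat\vartheta_T\in\Theta$ satisfies, for every
$\vartheta$,}
\begin{equation}
\label{mle}
\sqrt T(\hat\vartheta_T-\vartheta)=\frac{{\rm I}(\vartheta)^{-1}}{\sqrt T}
\int_0^T\frac{\dot S(\vartheta,X_t)}{\sigma(X_t)}\,\dd W_t+o_{\Pb}(1).
\end{equation}

This is the standard expansion of the MLE (\cite{Kut04}, Theorem 2.8), also used
in \cite{Kut13} and \cite{KK}.

\medskip
${\cal N}.$ {\it For every $\vartheta$ the $d+2$ functions
$1,\ F,\ \dot S_1f,\ldots,\dot S_df$ are linearly independent on every
interval (as elements of $L_2$ of that interval).}

\medskip
For $d=0$ the conditions ${\cal R}$ and ${\cal N}$ impose nothing. If $S$,
$\dot S$ and $\sigma$ are real analytic in $y$, then ${\cal N}$ follows from
${\cal A}_0$ and ${\cal R}$. Indeed, a relation $a+bF=\sum c_i\dot S_if$ extends
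to the line, and letting $y\to\pm\infty$ gives $a=b=0$. Condition ${\cal N}$ also
holds for the family \eqref{fam} with $\gamma\ge1$. There a relation extends to
one side of $\alpha$, say to $y>\alpha$, where it takes the form
$c_1(y-\alpha)^{\gamma-1}+c_2(y-\alpha)^\gamma=a(1-F)/f$, and the right side tends
to zero at infinity.

Recall that $\hat F_T(x)=T^{-1}\int_0^T\1_{\{X_t<x\}}\dd t$ and that
$\hat f_T=\hat F_T'$ is continuous. We treat the two statistics together and write
$(\hat G_T,G)$ for either $(\hat F_T,F)$ or $(\hat f_T,f)$. Put
$l=F/\sqrt m$, $r=(1-F)/\sqrt m$ and
\begin{equation}
\label{g}
g_x(y)=p(x)\,l(y)\,\1_{\{y\le x\}}+q(x)\,r(y)\,\1_{\{y>x\}},
\end{equation}
where $(p,q)=(2F-2,\,-2F)$ if $G=F$, and $(p,q)=(2f,\,-2f)$ if $G=f$. The
It\^o-Tanaka formula, applied to a primitive of $g_x/\sqrt m$, gives the known
representation \cite{Kut04} of $Z_T(x)=\sqrt T(\hat G_T(x)-G(\vartheta,x))$:
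\begin{equation}
\label{rep}
Z_T(x)=\frac1{\sqrt T}\int_0^T\frac{g_x(X_t)}{\sqrt{f(X_t)}}\,\dd W_t
-\frac1{\sqrt T}\int_{X_0}^{X_T}\frac{g_x(y)}{\sqrt{m(y)}}\,\dd y
\equiv N_T(x)-B_T(x).
\end{equation}

Let $P$ be the orthogonal projection of $L_2$ onto the complement of
$h_1,\ldots,h_d$. Condition ${\cal N}$ says that $l,r,h_1,\ldots,h_d$ are
linearly independent on every interval. In particular $Pg_x\ne0$, and we can define
\begin{equation}
\label{e}
D(\vartheta,x)=\|Pg_x\|,\qquad e_\vartheta(t)=\frac{Pg_x}{\|Pg_x\|}\quad
\text{for } t=F(\vartheta,x)\in(0,1).
\end{equation}

\begin{lemma}
\label{L1}
Let ${\cal A}_0$, ${\cal R}$, ${\cal N}$ hold. Then $g_x$ and $h$ are continuous in
$L_2$ as functions of $(\vartheta,x)$, the functions $g_x$, $x\in\RR$, span a
dense subspace of $L_2$, and $\dot G(\vartheta,x)=\langle g_x,h\rangle$.
Moreover, uniformly in $\vartheta\in\KK$,
\begin{align}
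\label{e1}
&\big|\partial_\vartheta\ln\|g_x\|\big|\le Q(x),\qquad D(\vartheta,x)\ge c\|g_x\|,\\
\label{e2}
&\|g_x\|\ge c\,|p(x)|e^{\kappa x}\quad(x\ge0),\qquad
\|g_x\|\ge c\,|q(x)|e^{-\kappa x}\quad(x\le0),\\
\label{e3}
&\lim_{t\to1}\|e_\vartheta(t)\1_{(-\infty,A)}\|=
\lim_{t\to0}\|e_\vartheta(t)\1_{(A,\infty)}\|=0\qquad\text{for every }A .
\end{align}
\end{lemma}
{\bf Proof.} We consider the right tail; the left one is symmetric. By
${\cal A}_0$ we have $m(z)\le Cm(y)e^{-2\kappa(z-y)}$ for $z\ge y\ge0$, and
$m(z)\ge m(y)/2$ for $|z-y|\le1/Q(y)$. Therefore, for any fixed real $a$,
\begin{equation}
\label{mills}
m(y)/Q(y)\le\int_y^\infty(1+z)^a\,m(z)\,\dd z\le Q(y)\,m(y),\qquad y\ge0 .
\end{equation}
In particular $1-F$ and $r^2$ lie between $m/Q$ and $Qm$ on $[0,\infty)$. The
continuity of $g_x$ and $h$ follows by dominated convergence.

We have $\dot f=\ell f$, where $\ell'=2\dot S/\sigma^2$, $\int\ell f\,\dd y=0$ and
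$|\ell|\le Q$. For $G=f$, integration by parts gives
$$
\langle g_x,h\rangle=f(x)\Big[\int_{-\infty}^xF\ell'\,\dd y-
\int_x^\infty(1-F)\ell'\,\dd y\Big]=f(x)\ell(x)=\dot f(x).
$$
If $v$ is orthogonal to all $g_x$, then comparing $\langle g_x,v\rangle/f(x)$ at
two points shows that $v/\sqrt m$ has zero integral over every interval, so
$v=0$. Both facts carry over to $G=F$, because the function $g_x$ for $F$ is the
integral over $(-\infty,x)$ of the one for $f$.

By \eqref{mills} the logarithms of $f$, $F$ and $1-F$ have
$\vartheta$-derivatives bounded by $Q$. Hence
$|\partial_\vartheta\, g_x(y)^2|\le(Q(x)+Q(y))\,g_x(y)^2$. Further,
$\int Q(y)g_x(y)^2\dd y\le Q(x)\|g_x\|^2$. This is clear for the part
$|y|\le|x|$. On $y>|x|$ the function $g_x$ is a multiple of $r$ and
\eqref{mills} applies, and similarly on $y<-|x|$. This proves the first bound in
\eqref{e1}.

For $x\ge0$ we have $\int_{x-1}^xl^2\,\dd y\ge ce^{2\kappa x}$, which is
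\eqref{e2}. For $x>\max(A,0)$ it follows that
$\|g_x\1_{(-\infty,A)}\|\le C_A|p(x)|\le C_Ae^{-\kappa x}\|g_x\|$. Since $h$ ranges
over a compact subset of $L_2^d$, we obtain
\begin{equation}
\label{om}
\sup_{\vartheta\in\KK}|\langle g_x,h\rangle|/\|g_x\|\longrightarrow0,\qquad
|x|\to\infty .
\end{equation}
Thus $\|g_x-Pg_x\|/\|g_x\|\to0$ uniformly. This gives \eqref{e3} and, because $D$
is positive and continuous, the second bound in \eqref{e1}. \hfill$\square$

\medskip
Let $W(v)=\int v(y)\,\dd W(y)$, $v\in L_2$, where $W(\cdot)$ is a two-sided
Wiener process.

\begin{lemma}
\label{L2}
Under ${\cal A}_0$ we have $\Ex_\vartheta Z_T(x)^2\le\|g_x\|^2$ for all $x$ and
$T$. The process $Z_T(x)$ converges in distribution to $W(g_x)$ for the topology
of locally uniform convergence, jointly with
$T^{-1/2}\int_0^T(v/\sqrt f)(X_t)\,\dd W_t\Rightarrow W(v)$ for any finite set of
$v\in L_2$.
\end{lemma}
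{\bf Proof.} We use the time reversal argument of Lyons and Zheng \cite{LZ}.
Reversal preserves the law of the trajectory and the value of $Z_T(x)$, and it
changes the sign of $B_T(x)$. So $Z_T-B_T$ has the same law as $Z_T+B_T=N_T$, and
$\Ex Z_T(x)^2\le\Ex N_T(x)^2=\|g_x\|^2$.

The finite dimensional distributions converge by the central limit theorem for
stochastic integrals, and $B_T\to0$ locally uniformly in probability. If $G=f$,
then for $x<x'$ in a compact set and $T\ge1$ the Burkholder inequality and the
bound just proved give
$$
\Ex\Big|\frac{N_T(x')}{f(x')}-\frac{N_T(x)}{f(x)}\Big|^4\le
C\,\Ex\Big(\int_x^{x'}\hat f_T(y)\,\dd y\Big)^2\le C|x'-x|^2 .
$$
This implies tightness. For $G=F$ tightness follows by integration.
\hfill$\square$

\section{Weights with Prescribed Spectrum}

In this section $R(s,t)$ is any continuous nonnegative definite function on
$(0,1)^2$ with $R(t,t)=1$. We write $R(s,t)=\langle e(s),e(t)\rangle$, where $e(t)$
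is a continuous curve of unit vectors in a real separable Hilbert space
$\mathbb H$.

For a finite measure $\mu$ on $(0,1)$ define $E:\mathbb H\to L_2(\mu)$ by
$Ev=\langle e(\cdot),v\rangle$. Then ${\bf R}=EE^*$ is the integral operator with
kernel $R$ in $L_2(\mu)$, and ${\bf A}=E^*E=\int e\otimes e\,\dd\mu$. Both have
trace $\mu((0,1))$ and the same positive eigenvalues $\lambda_k$. If $v_k$ are
corresponding orthonormal eigenvectors of ${\bf A}$, then
$\varphi_k=\lambda_k^{-1/2}Ev_k$ are orthonormal eigenfunctions of ${\bf R}$, and
they span the closure of the range of $E$. The sum
$\sum_k\langle e(t),v_k\rangle^2$ is at most one and its integral is the trace, so
it equals one $\mu$-a.e. Hence
\begin{equation}
\label{kl}
e(t)=\sum_k\sqrt{\lambda_k}\,\varphi_k(t)\,v_k\quad\mu\text{-a.e.},\qquad
\mu=\sum_k\lambda_k\pi_k,
\end{equation}
where $\dd\pi_k=\varphi_k^2\,\dd\mu$ are probability measures. We call
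$\int t\,\dd\pi_k$ the {\it centre} of $\varphi_k$.

Fix $n\le\infty$, a summable sequence $\lambda_1>\lambda_2>\ldots>0$ of length
$n$, and $n$ points $u_k\in(0,1)$. Let ${\cal M}(R;\lambda,u)$ be the set of
finite measures $\mu$ for which the positive eigenvalues of ${\bf R}$, counted with
multiplicity, are exactly the $\lambda_k$, and $\varphi_k$ has centre $u_k$ for
every $k$.

This set is described by explicit equations. Put
$R_{(j)}=R(t_1,t_2)R(t_2,t_3)\cdots R(t_j,t_1)$. Then $\mu\in{\cal M}(R;\lambda,u)$
if and only if, for all $j\ge1$,
\begin{equation}
\label{tr}
\int R_{(j)}\,\dd\mu^{\otimes j}=\sum_k\lambda_k^j,\qquad
\int t_1R_{(j)}\,\dd\mu^{\otimes j}=\sum_ku_k\lambda_k^j .
\end{equation}
Indeed, by \eqref{kl} every $\mu$ satisfies \eqref{tr} with its own eigenvalues
and centres, and the compactly supported measures $\sum\lambda_k\delta_{\lambda_k}$
and $\sum u_k\lambda_k\delta_{\lambda_k}$ are determined by their moments.

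\subsection{Existence}

We need only one condition.

\medskip
${\cal D}.$ {\it For every $a\in(0,1)$}
$$
\lim_{s\to0}\ \sup_{t\ge a}|R(s,t)|=0,\qquad
\lim_{s\to1}\ \sup_{t\le a}|R(s,t)|=0 .
$$

\begin{lemma}
\label{L3}
Let $R_i\to R$ locally uniformly, and let the $R_i$ satisfy ${\cal D}$ uniformly
in $i$. Let $n_i\le n$, $n_i\to n$, and $u_k^{(i)}\to u_k$ for each $k$. Then any
sequence
$$
\mu_i\in{\cal M}\big(R_i;(\lambda_k)_{k\le n_i},(u^{(i)}_k)_{k\le n_i}\big)
$$
has a subsequence which converges weakly on $(0,1)$ to an element of
${\cal M}(R;\lambda,u)$.
\end{lemma}
{\bf Proof.} The total masses are at most $\Lambda=\sum\lambda_k$. Once we know
that the sequence is tight, we can pass to the limit in \eqref{tr}, because the
integrands are continuous, bounded by one and converge locally uniformly. By
\eqref{kl} and the summability of $\lambda_k$, it is enough to prove tightness of
the measures $\pi_k=\pi_k^{(i)}$ for each fixed $k$. We treat the end point $0$.

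Put $a=u_k/3$. For large $i$ we have $2a\le u_k^{(i)}\le a+\pi_k((a,1))$, so
$\pi_k((a,1))\ge a$. Fix an integer $N$. By ${\cal D}$ there are
$a=a_1>a_2>\ldots>a_N>0$, not depending on $i$, such that $|R_i(s,t)|\le1/N$
whenever $s\le a_{j+1}$ and $t\ge a_j$. Let
$$
\chi=\frac1N\sum_{j=1}^N\1_{(0,a_j]} .
$$
For any $s,t$ either $|\chi(s)-\chi(t)|\le1/N$ or $|R_i(s,t)|\le1/N$. So the kernel
of the commutator ${\bf R}\chi-\chi{\bf R}$ is bounded by $1/N$, and its norm in
$L_2(\mu_i)$ is at most $\Lambda/N$.

Let $\bar\chi=\int\chi\,\dd\pi_k$ and let $\gamma_k>0$ be the distance from
$\lambda_k$ to the set consisting of $0$ and the other $\lambda_j$. The function
$(\chi-\bar\chi)\varphi_k$ is orthogonal to $\varphi_k$, and
$$
({\bf R}-\lambda_k)(\chi-\bar\chi)\varphi_k=({\bf R}\chi-\chi{\bf R})\varphi_k .
$$
Since $\lambda_k$ is simple, we get
$\int(\chi-\bar\chi)^2\dd\pi_k\le(\Lambda/N\gamma_k)^2$. This variance is at least
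$\pi_k(\chi=0)\,\pi_k(\chi=1)\ge a\,\pi_k((0,a_N])$. Thus
$$
\pi_k((0,a_N])\le\frac{\Lambda^2}{a\,\gamma_k^2N^2},
$$
and $N$ is arbitrary. \hfill$\square$

\begin{theorem}
\label{T1}
If $R$ satisfies ${\cal D}$, then for all $\lambda$ and $u$ as above the set
${\cal M}(R;\lambda,u)$ is nonempty and weakly compact. If $n<\infty$, it contains
a measure with $n$ atoms.
\end{theorem}
{\bf Proof.} Compactness is a special case of Lemma \ref{L3}. By the same lemma it
suffices to find a solution with $n$ atoms when $n<\infty$ and the $u_k$ are
distinct.

Identify the measure $\sum_{i=1}^n\rho_i\delta_{t_i}$ with a point of the open set
$$
{\cal O}=\{0<t_1<\ldots<t_n<1,\ \rho_1>0,\ldots,\rho_n>0\}\subset\RR^{2n}.
$$
Let $\Psi_R:{\cal O}\to\RR^{2n}$ be the vector of differences between the left and
right sides of \eqref{tr} for $j=1,\ldots,n$. The zeros of $\Psi_R$ are exactly
the points of ${\cal O}\cap{\cal M}(R;\lambda,u)$. Indeed, $n$ power sums determine
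the eigenvalues of an $n\times n$ matrix, and the remaining equations form a
Vandermonde system for the centres.

We first solve the problem for a kernel of short range. Choose $\delta>0$ with
$n\delta<\min_{j\ne k}|u_j-u_k|$ and put
$$
R_0(s,t)=\Big(1-\frac1\delta\Big|\ln\frac s{1-s}-\ln\frac t{1-t}\Big|\Big)_+ .
$$
This function is nonnegative definite, satisfies ${\cal D}$ and vanishes for
$|s-t|\ge\delta$. Take a zero of $\Psi_{R_0}$ and cut the sequence of its atoms
into blocks at every $i$ with $R_0(t_i,t_{i+1})=0$. The operator is block diagonal,
and each block has length less than $n\delta$. A block with two or more atoms would
carry two of the eigenfunctions $\varphi_k$, whose centres would differ by less
than $n\delta$. This is impossible. So the operator is diagonal, and the only zero
is $\sum\lambda_k\delta_{u_k}$. Near this point the left sides of \eqref{tr} are
$\sum_i\rho_i^j$ and $\sum_it_i\rho_i^j$. Their Jacobian matrix is block
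triangular with diagonal blocks $(j\rho_i^{j-1})$ and $(\rho_i^j)$. It is
nonsingular because the $\rho_i$ are distinct and positive.

Now let $R_\tau=(1-\tau)R_0+\tau R$, $0\le\tau\le1$. These kernels satisfy
${\cal D}$ uniformly. We claim that the set
$$
{\cal Z}=\{(\tau,\mu)\in[0,1]\times{\cal O}:\ \Psi_{R_\tau}(\mu)=0\}
$$
is compact. By Lemma \ref{L3} any sequence in ${\cal Z}$ has a subsequence with
$\tau_i\to\tau$ and $\mu_i\to\mu\in{\cal M}(R_\tau;\lambda,u)$ weakly. The support
of $\mu$ has at most $n$ points, and it has at least $n$ because the operator has
rank $n$. Hence $\mu\in{\cal O}$, and the positions and masses of the atoms
converge. This proves the claim.

Take a bounded open set ${\cal O}'$, with closure in ${\cal O}$, such that
${\cal Z}\subset[0,1]\times{\cal O}'$. The continuous homotopy $\Psi_{R_\tau}$ has
no zeros on the boundary of ${\cal O}'$. By homotopy invariance of the Brouwer
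degree,
$$
\deg(\Psi_R,{\cal O}',0)=\deg(\Psi_{R_0},{\cal O}',0)=\pm1 .
$$
Therefore $\Psi_R$ has a zero. \hfill$\square$

\subsection{The Support of the Weight}

A test cannot see deviations outside the support of its weight. We now show that
gaps in the support are excluded by spreading the centres. We use one condition on
the prescribed data and one on the kernel.

\medskip
${\cal U}.$ {\it We have $n=\infty$, the sequence $k^\nu\lambda_k$ is nonincreasing
for some $\nu>0$, and $\sum_{k:\,u_k\in\JJ}k^{-1}=\infty$ for every interval
$\JJ\subset(0,1)$.}

\medskip
${\cal L}.$ {\it For all $0<a<b<1$ there is a bounded operator $\Pi$ in $\mathbb H$
such that $\Pi e(t)=e(t)$ for $t\le a$, $\Pi e(t)=0$ for $t\ge b$, and $\Pi-\Pi^*$
has finite rank.}

\medskip
Condition ${\cal U}$ admits the sequences
$$
\lambda_k=\frac1{\pi^2k^2},\qquad \lambda_k=\frac1{k(k+1)},\qquad
\lambda_k=\frac1{\pi^2(k-\frac12)^2}.
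$$
They give the Cram\'er-von Mises law, the Anderson-Darling law and the law of
$\int_0^1w(t)^2\dd t$ for a Wiener process $w$. For $u_k$ one can take the
fractional part of $k\sqrt2$, with any finite number of terms changed at will.

\begin{theorem}
\label{T2}
Under ${\cal U}$ and ${\cal L}$ every $\mu\in{\cal M}(R;\lambda,u)$ gives positive
mass to every open subinterval of $(0,1)$.
\end{theorem}
{\bf Proof.} Suppose that $\mu((a,b))=0$ with $0<a<b<1$, and put
$c_{jk}=\int_{(0,a]}\varphi_j\varphi_k\,\dd\mu$. Let $I$ be the set of $k$ for which
$u_k$ lies in the middle third of $(a,b)$. Since $b-c_{kk}\le u_k\le a+1-c_{kk}$,
both $c_{kk}$ and $1-c_{kk}$ are at least $(b-a)/3$ for $k\in I$. The function
$\1_{(0,a]}\varphi_k$ equals $\lambda_k^{-1/2}E\,\Pi^*v_k$ $\mu$-a.e., so it lies in
the closed span of the $\varphi_j$. Parseval's identity gives
\begin{equation}
\label{low}
\sum_{j\ne k}c_{jk}^2=c_{kk}-c_{kk}^2\ge(b-a)^2/9,\qquad k\in I .
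\end{equation}

On the other hand, $\Pi{\bf A}=\int_{(0,a]}e\otimes e\,\dd\mu={\bf A}\Pi^*$. Hence
$$
\sqrt{\lambda_j\lambda_k}\;c_{jk}=\lambda_k\langle\Pi v_k,v_j\rangle=
\lambda_j\langle\Pi^*v_k,v_j\rangle ,
$$
and therefore
$$
\frac{|\lambda_j-\lambda_k|}{\sqrt{\lambda_j\lambda_k}}\,|c_{jk}|=
|\langle(\Pi-\Pi^*)v_k,v_j\rangle|\le\alpha_j\alpha_k
$$
for some nonnegative sequence with $\sum\alpha_k^2<\infty$, because $\Pi-\Pi^*$ has
finite rank. By ${\cal U}$,
$$
\frac{|\lambda_j-\lambda_k|}{\sqrt{\lambda_j\lambda_k}}\ge
\Big|\ln\frac{\lambda_j}{\lambda_k}\Big|\ge\nu\Big|\ln\frac jk\Big|\ge
\frac{\nu\,|j-k|}{k+|j-k|}.
$$
Put $\beta_k^2=\sum_{j\ne k}\alpha_j^2(j-k)^{-2}$, so that $\sum\beta_k^2<\infty$.
We obtain
$$
\sum_{j\ne k}c_{jk}^2\le C\alpha_k^2\,(1+k^2\beta_k^2).
$$
Since $\alpha_k\to0$, comparison with \eqref{low} gives $k^{-1}\le C\alpha_k\beta_k$
for all large $k\in I$. The right side is summable, which contradicts ${\cal U}$.
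\hfill$\square$

\section{Asymptotically Distribution Free Tests}

We apply these results to $R_\vartheta(s,t)=\langle e_\vartheta(s),
e_\vartheta(t)\rangle$, with $e_\vartheta$ given by \eqref{e} and $\mathbb H=L_2$.

\begin{lemma}
\label{L4}
Under ${\cal A}_0$, ${\cal R}$, ${\cal N}$ the function $R_\vartheta(s,t)$ is
continuous in $(\vartheta,s,t)$, satisfies ${\cal D}$ uniformly in
$\vartheta\in\KK$, and satisfies ${\cal L}$.
\end{lemma}
{\bf Proof.} Continuity follows from Lemma \ref{L1}. For every $A$,
$$
|R_\vartheta(s,t)|\le\|e_\vartheta(s)\1_{(-\infty,A)}\|+
\|e_\vartheta(t)\1_{(A,\infty)}\| .
$$
As $A\to\infty$ the second term tends to zero uniformly in $t\le a$ and
$\vartheta\in\KK$: for $t$ near $0$ we use \eqref{e3}, and for the other $t$ we use
compactness. For fixed $A$ the first term tends to zero as $s\to1$ by \eqref{e3}.
The other end is symmetric, so ${\cal D}$ holds uniformly.

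Let $a=F(x_1)$ and $b=F(x_2)$. By ${\cal N}$ there are functions
$l^*,r^*,h_1^*,\ldots,h_d^*\in L_2$ which vanish outside $(x_1,x_2)$ and are
biorthogonal to $l,r,h_1,\ldots,h_d$. Define
\begin{align*}
\Pi_1v&=v-\sum_i\langle v,h_i^*\rangle h_i,\\
\Pi_2v&=\big(v-\langle v,l^*\rangle\,l\big)\1_{(-\infty,x_1)}+
\langle v,r^*\rangle\,r\,\1_{(x_1,\infty)} .
\end{align*}
On $(x_1,x_2)$ the function $g_x$ equals $q(x)r$ if $x\le x_1$, and $p(x)l$ if
$x\ge x_2$. In both cases $\Pi_1Pg_x=g_x$. By \eqref{g}, $\Pi_2g_x=g_x$ in the first
case and $\Pi_2g_x=0$ in the second. So $\Pi=P\,\Pi_2\Pi_1$ acts on
$e_\vartheta(t)$ as required. It differs from the self-adjoint operator of
multiplication by $\1_{(-\infty,x_1)}$ by an operator of finite rank.
\hfill$\square$

\subsection{The Limit under the Basic Hypothesis}

Fix $\lambda$ and $u$. For each $\vartheta$ choose any
$\mu_\vartheta\in{\cal M}(R_\vartheta;\lambda,u)$, which is possible by Theorem
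\ref{T1}, and put
$$
M(\vartheta,x)=\mu_\vartheta\big((0,F(\vartheta,x)]\big).
$$
This bounded nondecreasing function of $x$ depends neither on $T$ nor on the
observations. It need not be continuous in $\vartheta$. We therefore use Le Cam's
discretization and evaluate it at
$\bar\vartheta_T=T^{-1/2}\lfloor\sqrt T\,\hat\vartheta_T\rfloor$, where the integer
part is taken in each coordinate. The statistic is
\begin{equation}
\label{stat}
\Delta_T=T\int_{-\infty}^\infty\big[\hat G_T(x)-G(\hat\vartheta_T,x)\big]^2\,
\frac{\dd M(\bar\vartheta_T,x)}{D(\hat\vartheta_T,x)^2},
\end{equation}
with $\Delta_T=0$ if $\bar\vartheta_T\notin\Theta$. For a simple hypothesis this is
\eqref{cvm} with the fixed weight $\dd H=D^{-2}\dd M$. With $\Delta$ as in
\eqref{lim}, define
$$
\hat\psi_T=\1_{\{\Delta_T>c_\varepsilon\}},\qquad
\Pb\{\Delta>c_\varepsilon\}=\varepsilon .
$$

\begin{theorem}
\label{T3}
Let ${\cal A}_0$, ${\cal R}$, ${\cal N}$ hold, and let $G=F$ or $G=f$. Then
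$\Delta_T\Rightarrow\Delta$ under $\Pb_\vartheta$ for every $\vartheta\in\Theta$.
Hence the test $\hat\psi_T$ is ADF and belongs to ${\cal K}_\varepsilon$.
\end{theorem}
{\bf Proof.} Lemmas \ref{L3} and \ref{L4} give the following property, which is all
that we use about the weights.

\medskip
$(*)$ {\it If $\vartheta_i\to\vartheta$, then a subsequence of the measures
$\dd M(\vartheta_i,\cdot)$ converges weakly on $\RR$ to $\dd M$, where
$M(x)=\mu((0,F(\vartheta,x)])$ for some $\mu\in{\cal M}(R_\vartheta;\lambda,u)$.}

\medskip
Fix $\vartheta$ and let $\KK$ be a closed ball around it. Write
$\Delta_T=\int Y_T(x)^2\,\dd M(\bar\vartheta_T,x)$, where
$$
Y_T(x)=\frac{\sqrt T\,\big(\hat G_T(x)-G(\hat\vartheta_T,x)\big)}
{D(\hat\vartheta_T,x)} .
$$

{\it Step 1: bounded sets.} By \eqref{mle}, Lemma \ref{L2} and the identity
$\dot G=\langle g_x,h\rangle$,
\begin{equation}
\label{joint}
\big(\sqrt T(\hat\vartheta_T-\vartheta),\,Y_T\big)\Longrightarrow(\zeta,Y),\qquad
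\zeta={\rm I}^{-1}W(h),\quad Y(x)=\frac{W(Pg_x)}{D(\vartheta,x)},
\end{equation}
with locally uniform convergence in $x$. Since $Pg_x$ is orthogonal to $h$, the
process $Y$ is independent of $\zeta$.

{\it Step 2: the tails.} We show that for every $\delta>0$ there are events
$\Omega_T$ and a constant $C$ such that, for large $T$,
\begin{equation}
\label{tail}
\Pb_\vartheta(\Omega_T)\ge1-\delta,\qquad
\sqrt T|\hat\vartheta_T-\vartheta|\le C\ \text{ on }\Omega_T,\qquad
\sup_x\Ex_\vartheta\,Y_T(x)^2\1_{\Omega_T}\le C .
\end{equation}
Put $x_T=2\kappa^{-1}\ln T$. By ${\cal A}_0$ the generator applied to
$\cosh(\kappa x)$ is bounded from above, and
$\Ex_\vartheta\cosh(\kappa X_0)<\infty$. It\^o's formula with stopping gives
$$
\Pb_\vartheta\Big\{\sup_{t\le T}|X_t|\ge x_T\Big\}\le
\frac{C(1+T)}{\cosh(\kappa x_T)}\longrightarrow0 .
$$
Let $\Omega_T=\{\sup_{t\le T}|X_t|<x_T,\ \sqrt T|\hat\vartheta_T-\vartheta|\le N\}$
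with $N$ large.

Suppose first that $|x|\le x_T$. Since $Q(x_T)/\sqrt T\to0$, the first bound in
\eqref{e1} shows that $\|g_x\|$ changes by at most a factor two when the parameter
moves from $\vartheta$ by at most $N/\sqrt T$. We also have $|\dot G|\le C\|g_x\|$
and $D\ge c\|g_x\|$. So on $\Omega_T$
$$
|Y_T(x)|\le C\big(N+|Z_T(x)|/\|g_x\|\big),
$$
with $g_x$ taken at the true value, and Lemma \ref{L2} applies.

If $x>x_T$, then on $\Omega_T$ we have $\hat F_T(x)=1$ and $\hat f_T(x)=0$. Thus
$|\hat G_T(x)-G(\hat\vartheta_T,x)|=|p(\hat\vartheta_T,x)|/2$, and \eqref{e1},
\eqref{e2} give $Y_T(x)^2\le CTe^{-2\kappa x_T}\le C$. The case $x<-x_T$ is
symmetric. This proves \eqref{tail}.

{\it Step 3: the limit.} For $j\in\mathbb Z^d$ let
$\vartheta_{T,j}=T^{-1/2}(\lfloor\sqrt T\vartheta\rfloor+j)$. Then
$\bar\vartheta_T=\vartheta_{T,J_T}$, where
$$
J_T=\big\lfloor z_T+\sqrt T(\hat\vartheta_T-\vartheta)\big\rfloor,\qquad
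z_T=\sqrt T\vartheta-\lfloor\sqrt T\vartheta\rfloor .
$$
By $(*)$ and a diagonal argument, any sequence $T\to\infty$ has a subsequence along
which $z_T\to z$ and, for every $j$, $\dd M(\vartheta_{T,j},\cdot)$ converges weakly
to a measure $\dd M_j$ corresponding to some
$\mu_j\in{\cal M}(R_\vartheta;\lambda,u)$. The vector $\zeta$ has a density, so
$(J_T,Y_T)\Rightarrow(J,Y)$, where $J=\lfloor z+\zeta\rfloor$ is independent of $Y$.

Let $0\le\chi_A\le1$ be continuous, compactly supported and equal to one on
$[-A,A]$. By the extended continuous mapping theorem,
$$
\int\chi_AY_T^2\,\dd M(\bar\vartheta_T,\cdot)\Longrightarrow
\int\chi_AY^2\,\dd M_J .
$$
On $\Omega_T$ the index $J_T$ lies in a fixed finite set. By \eqref{tail},
$$
\Ex_\vartheta\,\1_{\Omega_T}\int_{|x|>A}Y_T(x)^2\,\dd M(\bar\vartheta_T,x)\le
C\sum_{|j|\le C}\int_{|x|>A}\dd M(\vartheta_{T,j},x).
$$
The right side tends to zero as $A\to\infty$, uniformly along the subsequence. As
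$\delta$ is arbitrary, $\Delta_T\Rightarrow\int Y^2\dd M_J$ along the subsequence.

Let $v_{k,j}$ be the vectors in \eqref{kl} for the measure $\mu_j$. Then
\begin{equation}
\label{fin}
\int Y^2\,\dd M_j=\int W(e_\vartheta(t))^2\,\dd\mu_j(t)=
\sum_k\lambda_kW(v_{k,j})^2 ,
\end{equation}
which has the law of $\Delta$ for every $j$. Since $J$ is independent of $Y$, the
variable $\int Y^2\dd M_J$ has this law too. All subsequential limits therefore
coincide. The law of $\Delta$ is continuous, so
$\Ex_\vartheta\hat\psi_T\to\varepsilon$. \hfill$\square$

\subsection{The Power of the Tests}

\begin{theorem}
\label{T4}
Let the conditions of Theorem \ref{T3} hold, and let $\lambda,u$ satisfy
${\cal U}$.
\begin{enumerate}
\item Let $b$ be a bounded measurable function such that $\sigma b$ is not a.e.\ a
linear combination of the $\dot S_i(\vartheta,\cdot)$. If the trend is
$S(\vartheta,\cdot)+T^{-1/2}\sigma b$ and $X_0$ has density $f(\vartheta,\cdot)$,
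then $\liminf_{T\to\infty}\Ex\,\hat\psi_T>\varepsilon$.
\item Let the observed process be stationary, with a trend $S$ which satisfies
${\cal A}_0$ and is not a.e.\ equal to any $S(\vartheta,\cdot)$. If
$\Pb_S\{\hat\vartheta_T\in\KK\}\to1$ for some compact $\KK\subset\Theta$, then
$\Ex_S\hat\psi_T\to1$.
\end{enumerate}
\end{theorem}
{\bf Proof.} 1. Put $b_*=b\sqrt f$, so that $Pb_*\ne0$. By Girsanov's formula and
Lemma \ref{L2}, under $\Pb_\vartheta$ the log-likelihood ratio converges to
$W(b_*)-\|b_*\|^2/2$ jointly with \eqref{joint}. Along a subsequence as in Step 3
it therefore converges jointly with $\Delta_T$. By Le Cam's third lemma the limit
under the alternative is obtained by replacing $W(v)$ with
$W(v)+\langle v,b_*\rangle$. The variables $J$ and $Y$ remain independent, and given
$J=j$ the limit \eqref{fin} has the law of
\begin{equation}
\label{pow}
\sum_k\lambda_k\big(\xi_k+\langle v_{k,j},b_*\rangle\big)^2 .
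\end{equation}

A vector orthogonal to all $v_{k,j}$, $k\ge1$, is orthogonal to $e_\vartheta(t)$ for
$\mu_j$-almost all $t$. By Theorem \ref{T2} and continuity this holds for all $t$.
Since the $g_x$ span a dense subspace, $(v_{k,j})_{k\ge1}$ is an orthonormal basis
of $PL_2$. So at least one shift in \eqref{pow} is nonzero. For $a\ne0$ we have
$\Pb\{(\xi_1+a)^2>y\}>\Pb\{\xi_1^2>y\}$ for all $y>0$, and the sum of the other
terms of $\Delta$ is below $c_\varepsilon$ with positive probability. Hence
\eqref{pow} exceeds $c_\varepsilon$ with probability greater than $\varepsilon$, for
every $j$. Thus every subsequential limit of the power is greater than
$\varepsilon$.

2. Let $G_S$ be the invariant distribution function or density for $S$. By Lemma
\ref{L2}, $\hat G_T\to G_S$ locally uniformly in probability. For each
$\vartheta\in\KK$ there is a bounded open interval $\JJ$ on which
$|G_S-G(\vartheta,\cdot)|$ is bounded away from zero. By $(*)$ and Theorem
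\ref{T2},
$$
\liminf_{\vartheta'\to\vartheta}\int_\JJ\dd M(\vartheta',x)>0 .
$$
So there are $c>0$ and a neighbourhood $V$ of $\vartheta$ with
$\Pb_S\{\hat\vartheta_T\in V,\ \Delta_T<cT\}\to0$. Finitely many such neighbourhoods
cover $\KK$. \hfill$\square$

\medskip
{\bf Remark.} Take $\lambda_k=\pi^{-2}(k-\frac12)^{-2}$ and let $U$ be the isometry
of $PL_2$ onto $L_2(0,1)$ which sends $v_{k,j}$ to $\sqrt2\cos(\pi(k-\frac12)s)$.
Then \eqref{pow} has the law of
$$
\int_0^1\Big(w(t)+\int_0^t(UPb_*)(s)\,\dd s\Big)^2\dd t .
$$
This is the form of the limit for a test which maps the limit process linearly and
invertibly to a Wiener process, as in \cite{Kut13} and \cite{KK}. Only the isometry
$U$ is different.

\subsection{Independent Observations}

Let $X_1,\ldots,X_T$, with integer $T$, be independent with a density
$f(\vartheta,x)$ which is positive on $\RR$. A family supported by a fixed open
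interval reduces to this case by a change of variable. We assume:

\medskip
${\cal I}.$ {\it The map $\vartheta\mapsto\sqrt{f(\vartheta,\cdot)}\in L_2$ is
continuously differentiable. With $h=2\,\partial_\vartheta\sqrt f$, the functions
$\sqrt f,h_1,\ldots,h_d$ are linearly independent on every interval. With
${\rm I}(\vartheta)$ the Gram matrix of $h$, the estimator satisfies}
$$
\sqrt T(\hat\vartheta_T-\vartheta)=\frac{{\rm I}(\vartheta)^{-1}}{\sqrt T}
\sum_{i=1}^T\frac{h(X_i)}{\sqrt{f(X_i)}}+o_\Pb(1).
$$

Let $G=F$, let $\hat G_T$ be the empirical distribution function of the sample, and
put
$$
g_x(y)=\big(\1_{\{y<x\}}-F(x)\big)\sqrt{f(y)},\qquad\|g_x\|^2=F(x)(1-F(x)).
$$
Define $D$, $e_\vartheta$, $M$, $\Delta_T$ and $\hat\psi_T$ as before.

\begin{theorem}
\label{T5}
Under ${\cal I}$ we have $\Delta_T\Rightarrow\Delta$ for every $\vartheta\in\Theta$.
Suppose that ${\cal U}$ holds as well. Then the test is consistent against every
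distribution outside the family under which $\hat\vartheta_T$ lies in some $\KK$
with probability tending to one. Also $\liminf\Ex\,\hat\psi_T>\varepsilon$ for the
densities $f(\vartheta,\cdot)(1+T^{-1/2}b)$, where $b$ is bounded,
$\int bf\,\dd y=0$ and $P(b\sqrt f)\ne0$.
\end{theorem}
{\bf Proof.} We check the facts used in the proofs of Theorems \ref{T3} and
\ref{T4}. The function $g_x$ is continuous in $(\vartheta,x)$, we have
$\dot F=\langle g_x,h\rangle$, and $Pg_x\ne0$ by ${\cal I}$. The $g_x$ span a dense
subspace of the complement of $\sqrt f$, and this complement contains $h$ and
$b\sqrt f$. For $x>A$,
$$
\|g_x\1_{(-\infty,A)}\|^2/\|g_x\|^2\le(1-F(x))/F(x),
$$
and a symmetric bound holds at $-\infty$. As in Lemmas \ref{L1} and \ref{L4}, this
gives \eqref{om}, \eqref{e3}, the bound $D\ge c\|g_x\|$ and condition ${\cal D}$,
all uniformly on $\KK$.

To check ${\cal L}$, put $h_0=\sqrt f$ and let $P_0$ be the projection onto the
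complement of $h_0,\ldots,h_d$. Then
$$
Pg_x=P_0\big(h_0\1_{(-\infty,x)}\big)=-P_0\big(h_0\1_{(x,\infty)}\big).
$$
Define $\Pi_1$ as in Lemma \ref{L4}, using the system $h_0,\ldots,h_d$. Then
$\Pi_1P_0v=v$ for every $v$ vanishing on $(x_1,x_2)$, and
$\Pi=P_0\1_{(-\infty,x_1)}\Pi_1$ has the required properties.

The convergence \eqref{joint}, jointly with the log-likelihood ratio, follows from
Donsker's theorem and the central limit theorem, and $\Ex Z_T(x)^2=\|g_x\|^2$. It
remains to prove \eqref{tail}. Replace $[-x_T,x_T]$ in Step 2 by
$$
\JJ_T=\Big\{x:\ \frac\delta{4T}\le F(\vartheta,x)\le1-\frac\delta{4T}\Big\}.
$$
This interval contains the whole sample with probability at least $1-\delta/2$. By
\eqref{om},
$$
\big|\partial_\vartheta\|g_x\|\big|\le|\langle g_x,h\rangle|/\|g_x\|\le\omega(x),
$$
where $\omega$ is bounded and tends to zero at infinity. When the parameter moves
from $\vartheta$ by at most $N/\sqrt T$, the relative change of $\|g_x\|$ is thus at
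most $N\omega(x)[TF(x)(1-F(x))]^{-1/2}$. This tends to zero uniformly on $\JJ_T$, so
the bound of Step 2 holds there.

Applying this at the end points of $\JJ_T$ and using monotonicity, we see that on
$\Omega_T$ we have $F(\hat\vartheta_T,x)\le C/T$ to the left of $\JJ_T$ and
$1-F(\hat\vartheta_T,x)\le C/T$ to the right. On the left $\hat F_T=0$, so that
$$
Y_T(x)^2\le CT\,\frac{F(\hat\vartheta_T,x)}{1-F(\hat\vartheta_T,x)}\le C .
$$
The right side is symmetric. \hfill$\square$

\medskip
For $d=0$ and $u_k\equiv1/2$, the measures $t(1-t)\,\dd t$ and $\dd t$ belong to
${\cal M}(R;\lambda,u)$ with $\lambda_k=(\pi k)^{-2}$ and $\lambda_k=1/(k(k+1))$
respectively. So \eqref{stat} contains the classical Cram\'er-von Mises and
Anderson-Darling statistics as special cases.

\subsection{Discussion}

The law of $\sum\lambda_k\xi_k^2$ determines the $\lambda_k$. The next statement
therefore shows that the laws \eqref{lim} with distinct $\lambda_k$ are the only
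ones that can be obtained for all models.

\begin{proposition}
\label{P1}
For a diffusion satisfying ${\cal A}_0$, with $d=0$ and $G=F$, the positive
eigenvalues of ${\bf R}$ are simple for every finite measure $\mu$.
\end{proposition}
{\bf Proof.} We follow the theory of oscillation kernels \cite{GK}. Let
$\Gamma(s,t)=s\wedge t-st$. Call two increasing $k$-tuples $s,t$ neighbours if
$\max(s_i,t_i)<\min(s_{i+1},t_{i+1})$ for all $i<k$. It is known \cite{GK} that
$\det\Gamma(s_i,t_j)$ is positive for neighbours and zero otherwise. Since
$$
\langle g_x,g_z\rangle=4\int\Gamma(F(x),F(y))\,\Gamma(F(z),F(y))\,
\frac{\dd y}{m(y)},
$$
the Cauchy-Binet formula shows that $\det R(s_i,t_j)$ is nonnegative, and positive
for neighbours. This determinant is the kernel of the $k$-th exterior power of
${\bf R}$, acting on functions of increasing $k$-tuples.

Any two increasing tuples $s,t$ from the support of $\mu$ are joined by a chain of
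neighbours in the support: pass from each of them to $(\min(s_i,t_i))_i$ one
coordinate at a time, starting with the first. Let $\lambda_k>0$. A nonnegative
eigenfunction for the top eigenvalue $\lambda_1\cdots\lambda_k$ has a continuous
version, and its positivity passes from a tuple to its neighbours. So it is positive
on the whole support. By the variational principle, the positive and negative parts
of any top eigenfunction lie in the top eigenspace. Every top eigenfunction thus has
a strict constant sign, and the top eigenvalue is simple. This means that
$\lambda_k>\lambda_{k+1}$. \hfill$\square$

\medskip
The approach of \cite{Kut10} was to make the limit {\it process} distribution free
by a factor and a change of variable. The following statement shows that no choice
of these functions can do so for the empirical density.

\begin{proposition}
\label{P2}
Let $Z_1,Z_2$ be the limit processes of Lemma \ref{L2}, with $G=f$, for two
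diffusions satisfying ${\cal A}_0$. Suppose that $a(x)Z_1(x)$ and $Z_2(\phi(x))$
have the same law on an open interval, where $a>0$ and $\phi$ is continuous and
strictly increasing. Then on this interval $F_2\circ\phi=F_1$ and
$\sigma_2\circ\phi={\rm const}\cdot\sigma_1\phi'$. In particular, $\phi$ is affine
if $\sigma_1$ and $\sigma_2$ are constant.
\end{proposition}
{\bf Proof.} By \eqref{g}, for $x\le z$ the covariance of $Z_i/(2f_i)$ has the form
$U_i(x)+V_i(z)$, where $U_i'=F_i/m_i$ and $V_i'=(F_i-1)/m_i$. So for some positive
function $c$,
$$
c(x)c(z)\,[U_1(x)+V_1(z)]=U_2(\phi(x))+V_2(\phi(z)),\qquad x\le z .
$$
Subtracting this identity for two values of $z$ shows that $1/c$ is locally an
affine function of $U_1$. Using two values of $x$ shows that it is locally an affine
function of $V_1$. The functions $F_1$ and $1-F_1$ are not proportional on any
interval, so $c$ is constant. Then $U_2\circ\phi-c^2U_1$ and $V_2\circ\phi-c^2V_1$
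are constant. It follows that $\phi$ is continuously differentiable,
$F_2\circ\phi=F_1$ and $\phi'/m_2(\phi)=c^2/m_1$. Together with $f_2(\phi)\phi'=f_1$
this gives $\sigma_2(\phi)=\sigma_1\phi'/c$. \hfill$\square$

\medskip
Thus, for constant $\sigma$, these limit processes can be matched only within a
shift-scale family, which is the setting of \cite{NZ} and \cite{Kut13}. By Theorem
\ref{T3} their spectra can be matched for arbitrary models.

Our weights are measures, obtained from an existence theorem. We do not claim that
they are unique or absolutely continuous, or that they have a closed form. However,
only property $(*)$ was used, so two modifications are possible. By Lemma \ref{L3}
one may replace $\mu_\vartheta$ by a solution with $n_T$ atoms for the truncated
data $(\lambda_k,u_k)_{k\le n_T}$, where $n_T\to\infty$ at any rate. The weight is
then found from the finite system \eqref{tr}, $j\le n_T$. One may also replace
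$\mu_\vartheta$ by a measure with a smooth positive density whose Prokhorov distance
from it is $o(1)$, uniformly in $\vartheta$. So ordinary weight functions suffice if
they are allowed to depend on $T$.

We have not treated singular families, such as \eqref{fam} with $\gamma\le1/2$. The
corresponding problem for weighted Kolmogorov-Smirnov statistics is not a spectral
one and remains open.

\end{document}
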